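\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bb}[1]{\beta^{(#1)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{Two Regressions Identify the Natural Effects\\ in Latent Mediation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent mediation models route part of the effect of an exposure through a few
unobserved mediators, which are seen only through many measurements. For the
linear-Gaussian LaMe model, Poux-M\'edard, Kamary, De Castro and Viallon showed
that the observed distribution determines the natural direct and indirect
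effects, provided that the mediators are exactly recoverable from the
measurements and that a rank condition holds. However, their proof requires a
classification of all equivalent parameters. We give a proof that consists of two
substitutions. The direct effect is the coefficient of the exposure after
adjustment for the measurements, and the indirect effect is the unadjusted
coefficient minus the adjusted one. The rank condition is not needed. We also
obtain the companion result, that every system has an exactly recoverable
equivalent, by replacing the mediator with its conditional mean.
\end{abstract}

\noindent\textbf{Keywords:} difference method; identifiability; latent mediators;
mediation analysis

\section{Introduction}
When an exposure acts on an outcome through a biological process, that process is
seldom observed. One observes instead a panel of correlated markers. The Latent
Mediation (LaMe) framework of \citet{lame} describes this situation by a
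linear-Gaussian system with latent mediators and unrestricted noise covariances.
With so much freedom, two systems can generate the same data and still disagree on
how much of the effect is mediated. The main theoretical result of that article,
its Proposition~1, excludes such disagreement under two assumptions: exact
recoverability of the mediators, and an information bottleneck.

However, the original proof, which is the only one we know of, is indirect. It
describes every parameter that generates a given distribution, solves a matrix
equation to find the exactly recoverable ones, and checks that these share their
effects. Here we express the effects directly in terms of the observed
distribution, so that there are no parameters to compare.

This note makes three contributions. First, it proves the identification result in
a few lines, with explicit formulas and without the bottleneck assumption
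(Proposition~\ref{prop:id}). Second, it gives a short construction of the exactly
recoverable reparametrization, which \citet{lame} establish in the same proof
(Proposition~\ref{prop:exist}). Third, it determines exactly when identification
survives singular covariances (Proposition~\ref{prop:sharp}). The regression ideas
involved are classical and are credited below. What we add is the observation that
they suffice for LaMe.

\section{Background}
We work with a single observation. The exposures $X$, manifest variables $M$,
outcomes $Y$ and latent mediators $S$ are centered row vectors of lengths $I$, $J$,
$L$ and $K$. Brackets denote concatenation, $\Cov(U,V)=\E[U^TV]$, and equalities
between random vectors hold almost surely. We use two standard properties of
centered, jointly Gaussian vectors: their conditional expectations are linear, and
pairwise uncorrelated blocks are mutually independent. Both remain true for
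singular covariances.

\subsection{Non-latent models}
Let $(X,M,Y)$ be centered Gaussian with $\Var([X,M])$ nonsingular. There are unique
matrices $\delta$, $\gamma$ and $\tau$ such that
\begin{equation}\label{eq:reg}
\E[Y\mid X,M]=X\delta+M\gamma,\qquad \E[Y\mid X]=X\tau .
\end{equation}
They are functions of the observed distribution, given by the normal equations:
\[
\begin{pmatrix}\delta\\ \gamma\end{pmatrix}=\Var([X,M])^{-1}\Cov([X,M],Y),
\qquad \tau=\Var(X)^{-1}\Cov(X,Y).
\]
When $M$ is itself the mediator, the difference method takes $\delta$ as the direct
effect and $\tau-\delta$ as the indirect effect \citep{judd}. Its agreement with
the product of path coefficients in linear models is well known
\citep{mackinnon}.

\subsection{Latent models}
\subsubsection{Latent mediators}
\paragraph{Structural equations}
A LaMe system is given by
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
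X&=\varepsilon_x\\
S&=X\bb{xs}+\varepsilon_s\\
M&=S\bb{sm}+\varepsilon_m\\
Y&=X\bb{xy}+S\bb{sy}+\varepsilon_y,
\end{aligned}\right.
\end{equation}
where the four noises are mutually independent centered Gaussian vectors, with
covariances $\Sigma_x$, $\Sigma_{s|x}$, $\Sigma_{m|s}$ and $\Sigma_{y|x,s}$. Two
systems are \emph{likelihood-equivalent} if they give $(X,M,Y)$ the same
distribution.

\paragraph{Natural effects}
The quantities to be identified are
\begin{equation}\label{eq:effects}
\mathrm{NDE}=\bb{xy},\qquad \mathrm{NIE}=\bb{xs}\bb{sy}.
\end{equation}
As in \citet{lame}, identification is statistical: likelihood-equivalent systems
that satisfy the assumptions must have the same effects.

\subsubsection{Identification by reparametrization}
\citet{lame} start from the six blocks of moment equations. A rank factorization
shows that, under the bottleneck assumption, equivalent parameters are related
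through two invertible matrices $H_M$ and $H_Y$. The authors then solve for the
value of $H_MH_Y^{-1}$ that yields exact recoverability, verify that three
transformed covariances are positive semi-definite, and show that this value is the
identity if the starting system was already exactly recoverable. In their
simulation section they remark, as a consequence, that the indirect effect is a
product of observable regression coefficients. They also note that the total effect
is a least-squares coefficient. We prove an observable formula first and read
identification from it.

\subsubsection{Regression and projection approaches}
It is known that different sets of intermediate variables can give the same
effects. \citet[Theorem~1]{kuroki} gives conditional-independence criteria for this
and relates them to the collapsibility of regression coefficients. Closest to our
first substitution, \citet[Lemma~4.4]{bing} show that adjusting for a mediator or
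for a linear bottleneck of it estimates the same direct coefficient.
\citet{zhao} use a similar reduction for a single index. In these last two works
the high-dimensional vector is a cause of the outcome, whereas in
Eq.~\eqref{eq:model} it only measures the cause. Our proof rests on the fact that
exact recoverability makes the two situations look the same to a regression.

Our reparametrization uses an idea from stochastic realization theory: two Gaussian
blocks become independent given the best predictor of one from the other. See
\citet{lindquist} and \citet{vanputten} for the theory of such splitting variables,
and \citet{wegelin} and \citet{bach} for related latent models of cross-covariance.
No result from these works is used in the proofs below.

\section{Methods}
We state the assumptions, prove identification, and then construct the exactly
recoverable equivalent of an arbitrary system. The two proofs are independent of
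each other.

\subsection{Assumptions}
\subsubsection{Nondegeneracy}
Except in Section~\ref{sec:singular}, $\Var([X,M])$ is nonsingular. This adds
nothing to the setting of \citet{lame}, whose likelihood is a density for $(X,M,Y)$
and whose proof inverts both $\Var(X)$ and $\Var(M\mid X)$. The matrix
$\Sigma_{m|s}$ may be singular.

\subsubsection{Exact recoverability}
In any system, define $\bb{ms}$ by $\E[S\mid M]=M\bb{ms}$. The system is
\emph{exactly recoverable} if
\begin{equation}\label{eq:er}
S=\E[S\mid M]=M\bb{ms}.
\end{equation}

\subsubsection{Information bottleneck}
The original statement also assumes that the observed covariances satisfy
\begin{equation}\label{eq:bottleneck}
K<r,\qquad\text{where}\quad
r=\rank\begin{pmatrix}\Cov(X,M)\\ \Cov(Y,M\mid X)\end{pmatrix}.
\end{equation}
Its role in the original proof is to give the fitted version of this matrix rank
exactly $K$. We assume neither Eq.~\eqref{eq:bottleneck} nor any condition on the
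fitted rank.

\subsection{Identifiability}
The following statement contains Proposition~1 of \citet{lame}.

\begin{proposition}[Natural effects from two regressions]\label{prop:id}
In every exactly recoverable system, whatever its latent dimension $K$,
\[
\bb{xy}=\delta,\qquad \bb{xs}\bb{sy}=\tau-\delta,
\]
where $\delta$ and $\tau$ are the observable coefficients in Eq.~\eqref{eq:reg}. In
particular, the distribution of $(X,M,Y)$ determines both natural effects.
\end{proposition}

\begin{proof}
In the equation for $Y$, substitute for $S$ first $M\bb{ms}$, and then
$X\bb{xs}+\varepsilon_s$. Since $\varepsilon_y$ is independent of $(X,M)$ and
$\varepsilon_s$ is independent of $X$, we obtain
\begin{align*}
\E[Y\mid X,M]&=X\bb{xy}+M\bb{ms}\bb{sy},\\
\E[Y\mid X]&=X\bigl(\bb{xy}+\bb{xs}\bb{sy}\bigr).
\end{align*}
The coefficients in Eq.~\eqref{eq:reg} are unique, so $\delta=\bb{xy}$ and
$\tau=\bb{xy}+\bb{xs}\bb{sy}$.
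\end{proof}

\subsection{Exactly recoverable reparametrization}
LaMe is fitted without imposing Eq.~\eqref{eq:er}, and the fit is made exactly
recoverable afterwards. The next proposition shows that this is always possible.

\begin{proposition}[Projection of the mediator]\label{prop:exist}
In any system, let $T=\E[S\mid M]$. Then $(X,T,M,Y)$ satisfies
Eq.~\eqref{eq:model} for suitable coefficients and noises. This new system is
exactly recoverable, has the same $K$, and is likelihood-equivalent to the original
one.
\end{proposition}

\begin{proof}
\emph{Prediction from the manifest variables.}
Let $Z=[X,Y]$ and write $\E[Z\mid S]=SG$. Since $\varepsilon_m$ is independent of
$(S,Z)$, we have $\E[Z\mid S,M]=\E[Z\mid S,\varepsilon_m]=SG$. Conditioning on $M$
gives
\begin{equation}\label{eq:predict}
\E[Z\mid M]=TG.
\end{equation}

\emph{Independent noises.}
Take as new noises the regression residuals
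\[
\varepsilon_x^*=X,\qquad
\varepsilon_s^*=T-\E[T\mid X],\qquad
\varepsilon_y^*=Y-\E[Y\mid X,T],\qquad
\varepsilon_m^*=M-\E[M\mid T].
\]
The conditional expectations are linear, so these definitions are the four
equations of Eq.~\eqref{eq:model} with $T$ in place of $S$. The first three noises
are the successive residuals of $X$, $T$ and $Y$, and hence are pairwise
uncorrelated. The fourth is uncorrelated with $T$ and is a function of $M$, so
Eq.~\eqref{eq:predict} gives
\[
\Cov(\varepsilon_m^*,Z)=\Cov(\varepsilon_m^*,T)\,G=0.
\]
It is therefore uncorrelated with $(X,T,Y)$, and so with the first three. Being
jointly Gaussian, the four noises are mutually independent. Finally,
$T=\E[T\mid M]$, and the observed variables have not changed.
\end{proof}

The new noise covariances are positive semi-definite because they are covariances
of random vectors. In the setting of \citet{lame}, where $\Sigma_{s|x}$ is
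nonsingular and $\bb{sm}$ has rank $K$, the matrix
$\bb{ms}=\Var(M)^{-1}(\bb{sm})^T\Var(S)$ has rank $K$. Then
$\Sigma_{s|x}^*=(\bb{ms})^T\Var(M\mid X)\bb{ms}$ is nonsingular as well.

\section{Results}
The proof of the original proposition is now complete. This section records one
consequence and two limits of the result.

\subsection{Recovering the latent representation}
A rank condition is relevant if one wants to identify the mediators themselves. The
following corollary recovers the remark of \citet{lame} that exact recoverability
leaves only a choice of latent basis.

\begin{corollary}\label{cor:rank}
Let $r$ be the rank in Eq.~\eqref{eq:bottleneck}, computed from the distribution of
a system. Then $r\le K$. If $r=K$, this distribution determines $\bb{ms}$ up to
right multiplication by an invertible $K\times K$ matrix. Under exact
recoverability, the same is then true of $S=M\bb{ms}$.
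\end{corollary}

\begin{proof}
Since $\Cov(Y,M\mid X)=\Cov(Y,M)-\tau^T\Cov(X,M)$, a row operation gives
$r=\rank\Cov(Z,M)$. Thus the observable matrix $\Gamma=\Var(M)^{-1}\Cov(M,Z)$ has
rank $r$. By Eq.~\eqref{eq:predict}, $\Gamma=\bb{ms}G$. Hence $r\le K$, and if
$r=K$ the $K$ columns of $\bb{ms}$ form a basis of the column space of $\Gamma$.
\end{proof}

\subsection{Singular covariances}\label{sec:singular}
Some nondegeneracy is unavoidable. Partialling out $M$, as in \citet{frisch} and
\citet{robinson}, gives the exact requirement.

\begin{proposition}[Sharp condition for identification]\label{prop:sharp}
Consider an exactly recoverable system in which only $\Sigma_x$ is assumed to be
nonsingular, and let $U=X-\E[X\mid M]$. If $\Var(U)$ is nonsingular, then
\[
\mathrm{NDE}=\Var(U)^{-1}\Cov(U,Y),\qquad
\mathrm{NIE}=\Sigma_x^{-1}\Cov(X,Y)-\mathrm{NDE}.
\]
Otherwise neither effect is identified. The latter case can occur only if
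$\Sigma_{s|x}$ is singular.
\end{proposition}

\begin{proof}
\emph{Nonsingular case.}
The residual $U$ is uncorrelated with $S$ and $X-U$, which are functions of $M$,
and with $\varepsilon_y$. Hence $\Cov(U,Y)=\Var(U)\bb{xy}$. The expression for
$\E[Y\mid X]$ in the proof of Proposition~\ref{prop:id} still holds and gives the
indirect effect.

\emph{Singular case.}
Take a column $v\ne0$ with $Uv=0$. Since $S$ is a function of $M$, we have
$\E[X\mid M]=\E[X\mid S,\varepsilon_m]=\E[X\mid S]$, so $Xv=Su$ for some column
$u$. Thus $X(v-\bb{xs}u)=\varepsilon_su$. The two sides are independent and
centered, so both vanish. It follows that $\bb{xs}u=v$, $u\ne0$ and
$\Sigma_{s|x}u=0$. For any nonzero row $t\in\mathbb{R}^L$, replace
$(\bb{xy},\bb{sy})$ by $(\bb{xy}+vt,\ \bb{sy}-ut)$. This leaves $(X,S,M,Y)$
unchanged, and shifts the two effects by $vt$ and $-vt$.
\end{proof}

\subsection{Data outside the model}
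By Corollary~\ref{cor:rank}, the strict inequality in Eq.~\eqref{eq:bottleneck} can
hold only for data that the model approximates. Both the original proof and ours
compare systems with the same fitted distribution. One might hope for more, namely
that all best-fitting distributions share their effects under
Eq.~\eqref{eq:bottleneck}. This is false, because reduced-rank regression
\citep{anderson} has several solutions when canonical correlations are tied.

Take $I=L=K=1$ and $J=2$, and let the data have $\Var(Z)=\Var(M)=\Id$ and
$\Cov(M,Z)=\rho\,\Id$, with $0<\rho<1$. Then $r=2>K$. By Eq.~\eqref{eq:predict},
any fitted distribution has $\E[Z\mid M]=MB$ with $\rank B\le1$. For fixed $B$, the
expected Gaussian log-likelihood is maximized by $\Var(M)=\Id$ and by the residual
covariance
\[
\Omega_B=(1-\rho^2)\Id+(\rho\,\Id-B)^T(\rho\,\Id-B).
\]
Its value is then $-\frac12\log\det\Omega_B$ plus a constant. Both eigenvalues of
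$\Omega_B$ are at least $1-\rho^2$. The larger is at least $1$, because
$w^T\Omega_Bw=1$ for a unit vector $w$ with $Bw=0$. Hence
$\det\Omega_B\ge1-\rho^2$.

Equality holds at $B=\rho uu^T$ for every unit column $u$, where
$\Omega_B=\Id-\rho^2uu^T$. Each of these fits comes from an exactly recoverable
system with mediator $T=Mu$. Indeed, the second step in the proof of
Proposition~\ref{prop:exist} uses only that $T$ is linear in $M$ and satisfies
Eq.~\eqref{eq:predict}. By Proposition~\ref{prop:sharp}, the direct effect of this
system is
\[
\frac{(\Omega_B)_{12}}{(\Omega_B)_{11}}=-\frac{\rho^2u_1u_2}{1-\rho^2u_1^2},
\]
which takes both signs as $u$ varies.

\section{Conclusion}
Under exact recoverability, adjusting for the measurements is the same as adjusting
for the latent mediators. The natural effects of LaMe are therefore given by the
difference method, for every latent dimension. In practice they can be computed by
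two regressions on the fitted covariance of $(X,M,Y)$, without carrying out any
reparametrization. The information bottleneck restricts which covariance is fitted,
but is not needed to pass from that covariance to the effects.

\end{document}
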